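# The Largest Gain of Adaptive Bus Selection: A Two-Thirds Law for Anomaly Localization in Power Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations show that selecting buses sequentially reduces the number of measurements needed to localize a line anomaly. This paper determines how large the reduction can be. The setting is one snapshot of the DC model on $N$ buses, with exact angle readings, i.i.d. Gaussian injection noise, and one uniformly chosen anomalous line. Let $\rho$ bound the signal-to-noise ratio of the anomaly, let $\kappa$ bound the ratio of any two line reactances, and put
$$\Gamma=\min\{\rho,(\kappa\rho)^{2/3}\}.$$
On every grid of bounded degree, every strategy with error probability at most $1/8$ needs $\Omega(N/\Gamma)$ measurements on average. This covers reactance changes and all outages that leave the grid connected. For large $\rho$ and anomalies of known constant amplitude, we construct planar grids of degree three that attain the bound and on which every fixed placement needs $\Omega(N)$ buses. The largest gain of adaptivity on bounded-degree grids is therefore of order $\Gamma$. For constant amplitudes, equal reactances and a wide range of $\rho$, we also show that the gain has order $\rho^{1/3}$ on a path and $\rho^{1/6}$ on a square torus whose side is a power of two.

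## 1 Introduction

A change in one transmission line shifts the voltage angles throughout a grid. An operator may therefore hope to find the line after reading only a few buses. Load fluctuations spread through the same network, however, and far from the line they mask its effect. The number of readings needed depends on this competition, and on whether earlier readings may guide later ones.

Earlier work follows two directions. In the first, the observed buses are fixed. Outages are identified by matching angle signatures [2, 5] or by sparse regression [3], and the placement is optimized for the network at hand [4]. Exact measurement counts are known for a noiseless, non-adaptive problem with effective-resistance probes on complete graphs and some of their relatives [6]. In the second direction, buses are chosen sequentially. Heydari and Tajer [1] minimize the expected number of readings subject to an error constraint. Their simulations show substantial gains over a pre-specified placement, and a noise-free experiment leads them to suggest that the gain grows with the grid. A related theory for two competing Markov networks appears in [7].

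These studies lead to a question that, to our knowledge, has not been considered: *over all grids, how large can the gain of adaptive bus selection be?*

General results on adaptive sensing give a first bound. Arias-Castro, Candès and Davenport [8] show that locating a spike among $N$ coordinates takes $\Omega(N/\rho)$ linear measurements. Bisection nearly attains this when arbitrary measurement vectors are allowed [9]. Restricting the vectors can reduce the benefit of adaptivity [10]. For a different observation model, the arrival times of an epidemic on a path, Lecomte, Ódor and Thiran [11] compare the adaptive and non-adaptive query complexities. None of these results determines the limit that Kirchhoff's law imposes on bus measurements.

This paper finds that limit for a single anomalous line and one snapshot with i.i.d. Gaussian injection noise. With bounded degree and comparable reactances, the lower bound $N/\rho$ improves to $N/\rho^{2/3}$ on every topology. The exponent is sharp, and so is the dependence on the reactance ratio. We also determine the orders for two standard topologies. The table gives the results for equal reactances, known constant amplitude, large $N$, and $C\log^3N\le\rho\le N$.

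| Grid | Adaptive | Best fixed placement | Gain |
|---|---|---|---|
| Path | $N\rho^{-1/3}$ | $N$ | $\rho^{1/3}$ |
| Square torus, side a power of two | $N\rho^{-1/2}$ | $N\rho^{-1/3}$ | $\rho^{1/6}$ |
| Extremal grid of Theorem 3 | $N\rho^{-2/3}$ | $N$ | $\rho^{2/3}$ |

The lower bound borrows the truncation method for elliptic equations and systems with measure data [12, 13]. We apply it to the projection onto the observed subspace, which treats all sensors at once, and combine it with a change of measure in the spirit of [8]. The upper bounds use bisection as in [9], with test vectors that a bounded number of readings can realize.

Section 2 describes the model and Section 3 defines the gain. Section 4 gives the general results, and Section 5 treats feeders and meshes. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Bus Measurements

A grid is a connected simple graph with $N$ buses, $L$ oriented lines and maximum degree at most $d$. The susceptances $\sigma_e=1/x_e$ are scaled so that $1\le\sigma_e\le\kappa$. One bus $o$ is the reference. Vectors are indexed by the other buses and extended by zero at $o$. Let $\mathbf 1_v$ be the coordinate vector of bus $v$, with $\mathbf 1_o=0$. For a line $e$ from $v$ to $v'$, define
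$$m_e=\mathbf 1_v-\mathbf 1_{v'},\qquad H=\sum_e\sigma_e m_em_e^T .$$
The nominal angles are $\bar\theta$. The injections are $H\bar\theta+n$, where $n\sim\mathcal N(0,I)$. A measurement returns one entry of $\Delta\theta=\theta-\bar\theta$ exactly, and all measurements refer to the same realization of $n$.

Put $z=H\Delta\theta$. For a set $S$ of non-reference buses, let $P_S$ be the orthogonal projection onto
$$\operatorname{span}\{H^{-1}\mathbf 1_v:v\in S\}.$$
This space consists of the functions that vanish at $o$ and are harmonic outside $S\cup\{o\}$. Measuring $S$ is equivalent to observing $P_Sz$.

### 2.2 Line Anomalies

Suppose that the susceptance of line $e$ changes to $\sigma_e-\Delta_e\ge0$ and the grid stays connected. The DC equations $(H-\Delta_em_em_e^T)\theta=H\bar\theta+n$ give
$$z=n+s_em_e,\qquad s_e=\frac{\Delta_e\,m_e^T(\bar\theta+H^{-1}n)}{1-\Delta_e\,m_e^TH^{-1}m_e}. \tag{1}$$
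This is the representation of [3], on which the stopping rule of [1] is based. We make no Markov approximation. The amplitude $s_e$ depends on the noise, so an anomaly changes both the mean and the covariance of the angles.

**Definition 1.** An anomaly model has *strength at most $\rho$* if, when line $e$ is anomalous, $z=n+s_em_e$ with
$$s_e=a_e+b_e^Tn,\qquad \mathbb E s_e^2=a_e^2+\|b_e\|^2\le\rho .$$
The parameters $a_e,b_e$ are known. In the *constant-amplitude model*, $s_e=\sqrt\rho$ for every line.

Definition 1 includes (1), and in particular full outages. The constant-amplitude model is a limit of (1). To see this, take $\bar\theta$ with a nonzero difference across every line, scale it to infinity, and let each $\Delta_e$ tend to zero with the appropriate sign and rate.

## 3 The Gain of Adaptive Localization

The anomalous line $e^\star$ is uniform on a known set $\mathcal R$ of $M\ge3$ lines. Unless stated otherwise, $\mathcal R$ contains all lines. A strategy measures distinct buses one at a time, possibly using randomization. After $\tau$ measurements it stops and outputs a line $\delta$. Fix $\beta\in(0,1/8]$. Following [1], define
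$$\tau_{\rm ad}=\inf\{\mathbb E\tau:\ \mathbb P(\delta\ne e^\star)\le\beta\}.$$
Let $\tau_{\rm fix}$ be the smallest size of a fixed set of buses from which this error probability can be achieved. The problem is *feasible* if measuring all buses suffices. In that case the *gain of adaptivity* is $\tau_{\rm fix}/\tau_{\rm ad}$.

Throughout,
$$\Gamma=\min\{\rho,(\kappa\rho)^{2/3}\}.$$
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend at most on $\beta$.

## 4 Optimal Number of Measurements

### 4.1 Analysis

The quantity $\rho\|P_Sm_e\|^2$ is the signal-to-noise ratio with which $S$ sees an anomaly of amplitude $\sqrt\rho$ on line $e$. It is not additive over buses, because several readings can be combined to cancel noise. Nevertheless, the number of visible lines is at most $O(d\Gamma)$ per measured bus.

**Theorem 1.** *For every grid, every set $S$ and every $\rho>0$,*
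$$\sum_e\min\{1,\rho\|P_Sm_e\|^2\}\le3d\,\Gamma\,|S| .$$

*Proof.* See Appendix A. ∎

The exponent can be seen with one sensor and bounded degree. Its test function, normalized to unit norm, exceeds $t$ in absolute value at no more than $t^{-2}$ buses. The sensor injects current $O(\kappa)$ into this function, so the energy dissipated below level $t$ is $O(\kappa t)$. Each visible line uses energy at least $1/\rho$. Hence $O(t^{-2}+\kappa\rho t)$ lines are visible, and the best choice of $t$ gives $(\kappa\rho)^{2/3}$.

The next lemma passes from fixed sets to adaptive strategies.

**Lemma 1.** *Consider a model of strength at most $\rho$ and any $\mathcal R$. If a strategy has error probability at most $1/8$, then there is a fixed set $S$ with $|S|\le4\mathbb E\tau$ for which at least $M/2-1$ lines satisfy $\rho\|P_Sm_e\|^2>1/576$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every grid, every set $\mathcal R$ of $M\ge3$ lines and every model of strength at most $\rho$,*
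$$\tau_{\rm ad}\ge\frac{cM}{d\,\Gamma}.$$

*Proof.* Apply Theorem 1, with $576\rho$ in place of $\rho$, to the set from Lemma 1. This gives
$$M/6\le M/2-1\le3d\cdot576\,\Gamma\cdot4\mathbb E\tau .\qquad∎$$

### 4.2 Implementation

Our adaptive strategies use a forest of sets of buses, called *blocks*. There are $q$ disjoint root blocks, which cover the non-reference buses. Each block with more than one bus is partitioned into at most four children, and the depth is at most $J$. Each such block $B$ carries a linear statistic $T_B(z)$. For a single bus, $z_v$ can be computed from $v$ and its neighbors.

**Algorithm 1: Nested search**

1. Place the root blocks in a queue.
2. Remove a block $B$ from the queue, discarding it if $B=\{o\}$.
3. If $|B|>1$, compute $T_B(z)$. If $|T_B(z)|\ge\sqrt\rho/2$, add the children of $B$ to the queue.
4. If $B=\{v\}$, compute $z_v$. If $|z_v|>\sqrt\rho/2$, compute $z$ at the neighbors of $v$ and stop. Output the line to a neighbor that also exceeds this threshold, or the line to $o$ if there is no such neighbor.
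5. Return to step 2. If the queue empties or the prescribed output does not exist, output any line.

**Lemma 2.** *There is $\varepsilon_0=\varepsilon_0(\beta)>0$ with the following property in the constant-amplitude model. Suppose that $\rho\ge8\log(4N/\beta)$, that $e$ is the anomalous line, and that:*

1. *each $T_B(z)$ is computable from at most $A$ readings, and $\operatorname{Var}T_B(n)\le\varepsilon_0\rho2^{-j}$ at depth $j$;*
2. *$e$ has an endpoint $v\ne o$ such that $|T_B(m_e)|\ge3/4$ whenever $v\in B$;*
3. *at each depth, at most $A$ blocks have $|T_B(m_e)|>1/4$.*

*Then Algorithm 1 errs with probability at most $\beta$ and uses $O_{A,d}(q+J)$ measurements on average.*

*Proof.* See Appendix C. ∎

The extremal grids are rings of *spindles*. A spindle is a bundle of parallel paths whose ends are gathered by two binary trees. The trees divide the test current of a sensor equally among the paths.

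**Theorem 3.** *There is $\rho_0=\rho_0(\beta)$ such that the following holds whenever $\kappa\ge1$, $\rho\ge\rho_0$, and $N_0$ is an integer with $\Gamma\le N_0\le(\beta/4)e^{\rho/8}$. There is a planar 2-connected grid of maximum degree three, with reactance ratio at most $\kappa$ and $N\in[N_0/2,N_0]$ buses, on which the constant-amplitude model satisfies*
$$\tau_{\rm ad}\le C\Big(\frac N\Gamma+\log\rho\Big),\qquad\tau_{\rm fix}\ge\frac N8 .$$

*Proof.* See Appendix D. ∎

**Corollary 1 (largest gain).** *Let $d\ge3$ and $\kappa\ge1$, and let $\rho$ be sufficiently large in terms of $\beta$. Take the supremum over all grids with parameters $d,\kappa$ and all feasible models of strength at most $\rho$. Then*
$$c\,\Gamma\ \le\ \sup\frac{\tau_{\rm fix}}{\tau_{\rm ad}}\ \le\ Cd\,\Gamma .$$

*Proof.* Feasibility gives $\tau_{\rm fix}\le N-1\le L$, so Theorem 2 gives the upper bound. For the lower bound, take $N_0=\lceil\rho^2\rceil$ in Theorem 3. Then $N/\Gamma\ge\rho/2\ge\log\rho$. ∎

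Under injection noise, therefore, enlarging the grid cannot raise the gain beyond $Cd\Gamma$. For bounded degree, a gain of order $\rho$ requires reactances spread over a ratio of order $\sqrt\rho$, and that spread suffices.

## 5 Case Study: Feeders and Meshes

In this section all susceptances equal one. For the path and the torus, we assume that $N$ is sufficiently large and
$$C_0\log^3N\le\rho\le(N/\log N)^2, \tag{2}$$
where $C_0=C_0(\beta)$ is a sufficiently large constant.

### 5.1 Radial Feeders

Cycles are necessary to reach the exponent $2/3$. On trees of bounded degree the best exponent is $1/3$.

**Theorem 4.** *On every tree with $N\ge4$ and for every model of strength at most $\rho$,*
$$\tau_{\rm ad}\ge cN(d\rho)^{-1/3}.$$
*On a path with $o$ at one end and lines oriented away from $o$, the constant-amplitude model under (2) satisfies $\tau_{\rm ad}\asymp N\rho^{-1/3}$ and $\tau_{\rm fix}\asymp N$.*

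*Proof.* See Appendix E. ∎

### 5.2 Square Meshes

On paths and spindles, a fixed placement is expensive because it must separate lines in series. A mesh has no such lines, yet it still has a polynomial gain.

**Theorem 5.** *Consider the $\sqrt N\times\sqrt N$ torus, where $\sqrt N$ is a power of two and lines point in the positive coordinate directions. The constant-amplitude model under (2) satisfies*
$$\tau_{\rm ad}\asymp N\rho^{-1/2},\qquad\tau_{\rm fix}\asymp N\rho^{-1/3}.$$
*In particular, the gain has order $\rho^{1/6}$.*

*Proof.* See Appendix F. ∎

The two rates come from two length scales. Sensors can notice an anomaly from distance $\rho^{1/4}$, but they can distinguish it from its unit translate only from distance $\rho^{1/6}$. A fixed placement needs the finer density throughout the grid. An adaptive strategy refines only where a coarse test responds.

## 6 Conclusion

For one anomalous line and one snapshot with i.i.d. Gaussian injection noise, the largest gain of adaptive bus selection on bounded-degree grids has order $\min\{\rho,(\kappa\rho)^{2/3}\}$ for large $\rho$. The lower bound on measurements holds in the exact DC model. The matching strategies are proved for the constant-amplitude model, and we have not shown that full outages alone attain the same gain. The constants are not optimized, so the results describe scaling and do not give numerical budgets for particular networks. It remains open whether a fixed placement can attain $N\rho^{-2/3}$ on some family with bounded degree and comparable reactances.

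## Appendix A: Proof of Theorem 1

Put $k=|S|$ and $U_v=P_S\mathbf 1_v$. Then
$$\sum_v\|U_v\|^2=\operatorname{tr}P_S=k,\qquad P_Sm_e=U_v-U_{v'}\quad\text{for }e=(v,v'). \tag{3}$$
Hence $\sum_e\|P_Sm_e\|^2\le2dk$, and the sum in the theorem is at most $2d\rho k$.

For the other bound, define for $v\ne o$
$$J_v=\sum_{v'\sim v}\sigma_{vv'}(U_v-U_{v'})=P_SH\mathbf 1_v .$$
If $v\notin S$, then $H\mathbf 1_v$ is orthogonal to $H^{-1}\mathbf 1_i$ for every $i\in S$, so $J_v=0$. If $v\in S$, then $\|J_v\|\le\|H\mathbf 1_v\|\le\sqrt2\,d\kappa$.

Fix $t>0$, and let $F_v$ be the point nearest to $U_v$ in the closed ball of radius $t$ about the origin. Since $F_o=0$, summation by parts gives
$$\sum_{e=(v,v')}\sigma_e\langle F_v-F_{v'},U_v-U_{v'}\rangle=\sum_{v\in S}\langle F_v,J_v\rangle\le\sqrt2\,d\kappa tk. \tag{4}$$
Projection onto a convex set is monotone, so every term on the left is nonnegative.

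Call a line *light* if $\|U\|\le t$ at both endpoints. A light line contributes at least $\|P_Sm_e\|^2$ to (4). By (3), at most $k/t^2$ buses have $\|U_v\|>t$, so at most $dk/t^2$ lines are not light. Therefore
$$\sum_e\min\{1,\rho\|P_Sm_e\|^2\}\le dk\,(t^{-2}+\sqrt2\,\kappa\rho t).$$
Taking $t=(\kappa\rho)^{-1/3}$ bounds this by $3dk(\kappa\rho)^{2/3}$. ∎

## Appendix B: Proof of Lemma 1

Put $k=4\mathbb E\tau$ and $\varepsilon=1/24$. Make the strategy give up whenever it would exceed $k$ measurements, and call the resulting decision $\delta'$. By Markov's inequality,
$$\mathbb P(\delta'=e^\star)\ge5/8. \tag{5}$$
Say that $S$ *sees* $e$ if $\rho\|P_Sm_e\|^2>\varepsilon^2$. Let $V$ be the largest number of lines seen by a set of at most $k$ buses. Write $\mathbb P_e$ for the law under anomaly $e$, and $\mathbb P_0$ for the law when $z=n$. We prove
$$\sum_{e\in\mathcal R}\mathbb P_e(\delta'=e)\le1+V+M/8. \tag{6}$$
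Together with (5), this gives $V\ge M/2-1$. By conditioning on the random seed, it suffices to prove (6) for deterministic strategies.

**A halted experiment.** Fix $e$. Run the strategy, but halt just before any measurement that would make the measured set see $e$. The next bus is determined by the past, so this is a bounded stopping time. Let $P$ be the projection for the buses measured by that time, and put $y=Pz$.

Each measurement adds to the observed subspace one orthogonal unit vector determined by the past. Under $\mathbb P_0$, the coordinate of $z$ along that vector is conditionally standard normal. Optional stopping therefore gives, for fixed vectors $f,f'$,
$$\mathbb E_0[f^Ty]=0,\qquad\mathbb E_0[(f^Ty)(f'^Ty)]=\mathbb E_0[f^TPf']. \tag{7}$$

**The likelihood ratio.** Define
$$\alpha=a_e/\sqrt\rho,\quad b=b_e/\sqrt\rho,\quad w=\sqrt\rho\,Pm_e,\quad h=Pb,\quad X=w^Ty,\quad Y=h^Ty .$$
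Then $|\alpha|\le1$, $\|h\|\le\|b\|\le1$ and $\|w\|\le\varepsilon$.

If the measured set were fixed, then under $\mathbb P_e$ the vector $y$ would be Gaussian on the range of $P$, with mean $\alpha w$ and covariance
$$\Sigma=I+D,\qquad D=wh^T+hw^T+\|b\|^2ww^T .$$
Note that $\Sigma\succeq(1-2\varepsilon)I\succeq I/2$. The event that the halted strategy measures exactly a given sequence of buses depends only on the readings at those buses. Hence the likelihood ratio $\Lambda=d\mathbb P_e/d\mathbb P_0$ of the halted transcript is the fixed-set ratio, evaluated at the realized set.

Put $g=Dy+\alpha w$, so that $y-\alpha w=\Sigma y-g$. Using $\log\det\Sigma\le\operatorname{tr}D$, we obtain
$$
\begin{aligned}
-2\log\Lambda&=\log\det\Sigma+(y-\alpha w)^T\Sigma^{-1}(y-\alpha w)-\|y\|^2\\
&\le\operatorname{tr}D-y^TDy-2\alpha X+2\|g\|^2\\
&=2(w^Th-XY)+\|b\|^2(\|w\|^2-X^2)-2\alpha X+2\|g\|^2 .
\end{aligned}
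$$
By (7), the first three terms in the last line have mean zero. Also by (7), $\mathbb E_0X^2\le\varepsilon^2$ and $\mathbb E_0Y^2\le1$. Since $g=w(Y+\|b\|^2X+\alpha)+hX$,
$$(\mathbb E_0\|g\|^2)^{1/2}\le\varepsilon(2+\varepsilon)+\varepsilon\le4\varepsilon .$$
Thus the Kullback–Leibler divergence $\mathbb E_0[-\log\Lambda]$ is at most $16\varepsilon^2$. By Pinsker's inequality, the two laws of the halted transcript are within $\sqrt8\,\varepsilon<1/8$ in total variation.

**Counting.** Let $A_e$ be the event that $\delta'=e$ or that the final measured set sees $e$. The halted transcript determines $A_e$, so
$$\mathbb P_e(\delta'=e)\le\mathbb P_0(A_e)+1/8 .$$
In any run, at most $1+V$ of the events $A_e$ occur. Summing over $e$ proves (6). ∎

## Appendix C: Proof of Lemma 2

Call a non-singleton block *noisy* if $|T_B(n)|\ge\sqrt\rho/4$. At depth $j$ this has probability at most $p_j=2\exp(-2^j/(32\varepsilon_0))$. Choose $\varepsilon_0$ so that $\sum_{j\ge0}4^jp_j\le\beta/2$.

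With probability at least $1-\beta/2$, no block containing $v$ is noisy. All these blocks then pass step 3. With probability at least $1-2Ne^{-\rho/8}\ge1-\beta/2$, every coordinate of $n$ has absolute value below $\sqrt\rho/2$. The threshold in step 4 is then exceeded exactly at the non-reference endpoints of $e$. When both events occur, the algorithm outputs $e$.

A block can pass step 3 only if it is noisy or is one of the exceptional blocks in condition 3. The expected number that pass is therefore at most
$$AJ+q\sum_j4^jp_j\le AJ+q.$$
Each adds at most four blocks to the queue. Examining a block takes at most $\max\{A,d+1\}$ readings, and the final step takes at most $d(d+1)$ more. ∎

## Appendix D: Proof of Theorem 3

If $\kappa>\sqrt\rho$, replace $\kappa$ by $\sqrt\rho$. This leaves $\Gamma$ unchanged, so we may assume $\kappa\le\sqrt\rho$ and $\Gamma=(\kappa\rho)^{2/3}$.

**The grid.** Let $\varepsilon>0$ be small in terms of $\beta$. Choose powers of two $\ell$ and $W=2^h$ with
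$$8(\sqrt\rho/\kappa)^{1/3}\le\ell<16(\sqrt\rho/\kappa)^{1/3},\qquad\tfrac12\varepsilon\kappa\sqrt\rho<W\le\varepsilon\kappa\sqrt\rho .$$
For large $\rho_0$ we have $h\ge1$. Moreover,
$$4\varepsilon\Gamma\le W\ell\le16\varepsilon\Gamma,\qquad W\ell^3\le16^3\varepsilon\rho,\qquad W^2/\kappa^2\le\varepsilon^2\rho. \tag{8}$$

The spindle $G_0$ is a path of $\ell$ buses with unit susceptances. Its ends are its left and right terminals. To form $G_j$, take two copies of $G_{j-1}$. Join a new left terminal to both old left terminals, and a new right terminal to both old right terminals. Give these four lines susceptance $\sigma^{(j)}=\min\{2^{j-1},\kappa\}$.

The spindle $G_h$ has $Q=W\ell+2(W-1)$ buses. For small $\varepsilon$, we have $4\varepsilon\Gamma\le Q\le\Gamma/2$. Join $o$ and $q=\lfloor(N_0-1)/Q\rfloor$ copies of $G_h$ in a ring by unit lines, entering each copy at its left terminal and leaving at its right terminal. Orient all lines from left to right. The grid is planar and 2-connected, has maximum degree three, and has $N=qQ+1\in[N_0/2,N_0]$ buses.

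**Blocks and statistics.** The roots are the copies of $G_h$. For $j\ge1$, the children of $G_j$ are its two copies of $G_{j-1}$ and its two terminals. Each copy of $G_0$ is repeatedly halved into intervals. The depth is $O(\log\rho)$.

On a block $B=G_j$, define $u_B$ as follows. Along each copy of $G_0$, it increases in unit steps from $-t_0$ to $t_0$, where $t_0=(\ell-1)/2$. At the left and right terminals of each copy of $G_i$, it equals $-t_i$ and $t_i$, where
$$t_i=t_{i-1}+2^{i-1}/\sigma^{(i)}\le\ell+i+2^i/\kappa .$$
Each path carries unit current, and each line added at stage $i$ carries current $2^{i-1}$. Thus $u_B$ is harmonic on $B$ except at the two terminals of $B$. It changes by at least one across every line of $B$. With an absolute constant $C$,
$$\|u_B\|^2\le2^j\ell^3+2\sum_{i=1}^j2^{j-i}t_i^2\le C\Big(2^j\ell^3+\frac{4^j}{\kappa^2}\Big).$$
By (8), this is at most $\varepsilon_0\rho2^{-(h-j)}$ when $\varepsilon$ is small. The depth of $B$ is $h-j$.

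An interval $B$ at depth $h+i$, with $i\ge1$, has $b=\ell2^{-i}$ buses. Give $u_B$ the values $1,\dots,b$ along it. Then
$$\|u_B\|^2\le b^3\le W\ell^32^{-h-i}\le\varepsilon_0\rho2^{-h-i}.$$

Extend each $u_B$ by zero, and set
$$T_B(z)=u_B^Tz=(Hu_B)^T\Delta\theta .$$
The vector $Hu_B$ is supported on the two ends of $B$ and their outside neighbors, so four readings suffice. If $e$ has an endpoint in $B$, then $|T_B(m_e)|\ge1$. Otherwise $T_B(m_e)=0$. Lemma 2 applies with $A=4$ and gives $\tau_{\rm ad}=O(N/\Gamma+\log\rho)$.

**Fixed placements.** Let $e,f$ be consecutive lines of a copy of $G_0$, meeting at $v$. Then $m_f-m_e=H\mathbf 1_v$. For the same noise, the angles under these two anomalies differ only at $v$. If $v$ is not measured, the pair contributes at least $1/L$ to the error probability.

There are $qW(\ell-2)/2$ disjoint pairs of this kind, and $N\le L\le qW(\ell+3)$. Since $\ell\ge8$, the number of pairs is at least $3L/11$. At most $\beta L$ of their middle buses can be left unmeasured. Hence $\tau_{\rm fix}\ge(3/11-1/8)L\ge N/8$. ∎

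## Appendix E: Proof of Theorem 4

Let $|S|=k$, and use the notation of Appendix A. Consider the subtree spanned by $S\cup\{o\}$. For a line $e$ outside it, summing $J_v=0$ over the branch beyond $e$ gives $P_Sm_e=0$.

Cut the subtree at $S\cup\{o\}$ and at its branching points. This gives at most $2k$ paths. Along the $i$th path, with $\ell_i$ lines, the equations $J_v=0$ force $U$ to have a constant increment $g_i$. Therefore
$$\mu_i:=\sum_{v\text{ on path }i}\|U_v\|^2\ge\ell_i^3\|g_i\|^2/12,\qquad\sum_i\mu_i\le dk .$$
If $\rho\|g_i\|^2>1/576$, then $\ell_i\le C(\rho\mu_i)^{1/3}$. By Hölder's inequality, such paths contain at most
$$C(\rho dk)^{1/3}(2k)^{2/3}=O\big(k(d\rho)^{1/3}\big)$$
lines in total. Lemma 1 gives the lower bound.

On the path, let $\ell$ be the largest power of two with $\ell^3\le\varepsilon_0\rho$. Take $\lceil(N-1)/\ell\rceil$ root intervals of at most $\ell$ buses, halve them repeatedly, and use the interval statistics of Appendix D. Lemma 2 and (2) give
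$$\tau_{\rm ad}=O(N\rho^{-1/3}+\log\rho)=O(N\rho^{-1/3}).$$
The pairing argument of Appendix D gives $\tau_{\rm fix}\ge\lfloor L/2\rfloor-\beta L$. ∎

## Appendix F: Proof of Theorem 5

Let $\bar H$ be the full Laplacian of the torus, $\bar H^+$ its pseudoinverse, and $\partial_1,\partial_2$ the forward differences. Auxiliary functions in this appendix need not vanish at $o$. Distances $|\cdot|$ are in the maximum norm, and $\|\cdot\|$ is the Euclidean norm. The *position* of a line is its tail.

We use the standard interior estimates for discrete harmonic functions. If $1\le r\le\sqrt N/4$ and $h$ is harmonic at all buses within distance $r$ of $x$, then
$$|\partial_ih(x)|\le Cr^{-2}\|h\|,\qquad|\partial_i\partial_jh(x)|\le Cr^{-3}\|h\|. \tag{9}$$
Indeed, the mean value inequality bounds $|h|$ by $Cr^{-1}\|h\|$ within distance $r/2$, and each application of the difference estimate gains a factor $C/r$; see [15, Section 1.7].

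### F.1 Lower bounds

The norm $\|P_Sw\|$ is the maximum of $h^Tw$ over vectors $h$ in the range of $P_S$ with $\|h\|\le1$. These functions are harmonic outside $S\cup\{o\}$. Suppose that $e$ is farther than $r$ from this set and $f$ is a unit translate of $e$. Then (9) gives
$$\|P_Sm_e\|\le Cr^{-2},\qquad\|P_S(m_e-m_f)\|\le Cr^{-3}. \tag{10}$$
At most $2(|S|+1)(2r+1)^2$ lines are within distance $r$ of $S\cup\{o\}$.

For adaptive strategies, take $r=C_1\rho^{1/4}$ with $C_1$ large. By (10), the $N-1$ lines supplied by Lemma 1 are all within this distance. Thus
$$N-1\le2(4\mathbb E\tau+1)(2r+1)^2,$$
and (2) gives $\mathbb E\tau\ge cN\rho^{-1/2}$.

For fixed placements, take $r=C_1\rho^{1/6}$. Partition the $2N$ lines into $N$ pairs of unit translates. If $(|S|+1)(2r+1)^2\le N/4$, then (10) applies to at least $N/2$ pairs. For large $C_1$, the two observation laws of each such pair are within $1/4$ in total variation, so their error probabilities sum to at least $3/4$. The average error is then at least $3/16>\beta$. Hence $\tau_{\rm fix}\ge cN\rho^{-1/3}$.

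### F.2 Statistics from a bounded number of readings

For a power of two $R\le\sqrt N/16$, let $I_R$ denote bilinear interpolation from the sublattice of spacing $R$. We need a discrete estimate of Bramble–Hilbert type [14]:
$$\|\phi-I_R\phi\|\le3R^2\|\bar H\phi\|. \tag{11}$$
To prove it, let $E_i$ be the error operator of linear interpolation in coordinate $i$. On each interpolation interval, $E_i\phi$ vanishes at the ends, and its difference is $\partial_i\phi$ minus the mean of $\partial_i\phi$ on that interval. The one-dimensional Poincaré inequalities give
$$\|E_i\phi\|\le R\|\partial_i\phi\|,\qquad\|E_i\phi\|\le R^2\|\partial_i^2\phi\| .$$
Since $\partial_1$ commutes with $E_2$, also $\|E_1E_2\phi\|\le R^2\|\partial_1\partial_2\phi\|$. Now (11) follows from $I-I_R=E_1+E_2-E_1E_2$ and the Fourier identity
$$\|\bar H\phi\|^2=\|\partial_1^2\phi\|^2+2\|\partial_1\partial_2\phi\|^2+\|\partial_2^2\phi\|^2 .$$

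Fix a smooth function $\chi$ equal to one on $[-4,4]^2$ and zero outside $(-5,5)^2$. Let $p$ be one of the discrete harmonic polynomials
$$y_1,\qquad y_1+y_2,\qquad y_1y_2,\qquad(y_1^2-y_2^2)/2,$$
and let $j$ be its degree. For a center $x$ and a power of two $r\le\sqrt N/16$, put $u(x+y)=p(y)\chi(y/r)$. Then
$$\|u\|\le Cr^{j+1},\qquad\|\bar Hu\|\le Cr^{j-1}, \tag{12}$$
and $\bar Hu$ is supported at distances in $[4r,5r]$ from $x$. For a large fixed power of two $K$, set $R=\max\{1,r/K\}$ and
$$T(z)=(\bar Hu)^TI_R\bar H^+z .$$

This statistic needs only $O(K^2)$ readings. The vector $\bar H\Delta\theta$ agrees with $z$ away from $o$, and its value at $o$ is known from the four neighbors of $o$. After subtracting the response to that value, we know $\bar H^+z$ at every measured bus up to a common additive constant. That constant does not affect $T$. Beyond these four buses, $T$ uses only sublattice points within distance $6r$ of $x$.

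For $K$ sufficiently large, $T$ has the following properties. In (b) and (c), the lines are not incident to $o$.

- **(a)** The linear functional $T$ has norm at most $Cr^{j+1}$.
- **(b)** If $j=1$ and $e$ is at distance at most $2r$ or at least $7r$ from $x$, then $|T(m_e)-u^Tm_e|\le1/8$.
- **(c)** If $j=2$ and $e,f$ are parallel lines at $x$ and $x+y$ with $|y|\le2r$, then $w=m_e-m_f$ satisfies $|T(w)-u^Tw|\le|y|/8$.

Property (a) follows from (11) and (12) by writing $I_R=I+(I_R-I)$.

For (b) and (c), let $w$ be a vector with zero sum, so that $\bar H\bar H^+w=w$. If $R=1$, then $T(w)=u^Tw$. Otherwise $R=r/K$. Let $Z$ be the set of buses at distance at most $3r$ or at least $6r$ from $x$. If $\eta$ is supported on $Z$, then $(I_R-I)\eta$ vanishes on the support of $\bar Hu$. Hence, by (11),
$$|T(w)-u^Tw|=\big|(\bar Hu)^T(I_R-I)(\bar H^+w-\eta)\big|\le3R^2\|\bar Hu\|\,\|w-\bar H\eta\| .$$
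The orthogonal complement of $\{\bar H\eta:\operatorname{supp}\eta\subseteq Z\}$ consists of the functions harmonic on $Z$. Therefore
$$\min_\eta\|w-\bar H\eta\|=\max\{h^Tw:\ \|h\|\le1,\ h\text{ harmonic on }Z\}.$$
By (9), this is at most $Cr^{-2}$ in case (b). In case (c), summing second differences along a shortest lattice path from $x$ to $x+y$ bounds it by $C|y|r^{-3}$. With (12), the two errors are at most $C/K^2$ and $C|y|/K^2$, where $C$ does not depend on $K$. This proves (b) and (c).

### F.3 Adaptive upper bound

First apply step 4 of Algorithm 1 to the four neighbors of $o$. On the event $\max_v|n_v|<\sqrt\rho/2$, already used in Appendix C, this identifies any anomalous line incident to $o$ and never gives a wrong answer.

If no line has been output, run Algorithm 1 on dyadic squares. For a square of side $r$, use $T$ at scale $r$, with $p=y_1+y_2$ and any bus of the square as center. By (a), its noise variance is at most $Cr^4$. Roots of a suitable side $r_0\asymp\rho^{1/4}$ therefore satisfy condition 1 of Lemma 2.

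Let $e$ be a line not incident to $o$. By (b), $|T(m_e)|\ge7/8$ if the square contains an endpoint of $e$, and $|T(m_e)|\le1/8$ if its center is at distance at least $7r$ from $e$. At each depth, only a bounded number of centers are closer than this. Conditions 2 and 3 follow. By Lemma 2 and (2),
$$\tau_{\rm ad}=O(N/r_0^2+\log N)=O(N\rho^{-1/2}).$$

### F.4 Fixed upper bound

Let $r$ be the largest power of two with $r^6\le\varepsilon\rho$, where $\varepsilon$ is small in terms of $\beta$. Let $S$ consist of the non-reference buses that lie on the sublattice of spacing $\max\{1,r/K\}$ or within distance three of $o$. Then $|S|=O(N\rho^{-1/3})$. All statistics at scales $r$ and $4r$ are computable from $S$, so each satisfies $|T(w)|\le\|T\|\,\|P_Sw\|$.

Let $e\ne f$ be lines at $x$ and $x+y$, and put $w=m_e-m_f$. If either line is incident to $o$, then $w$ has a nonzero integer coordinate within distance two of $o$. That coordinate of $z$ is observed, so $\|P_Sw\|\ge1$. Otherwise, use a statistic centered at $x$.

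- If $|y|\ge7r$, take scale $r$ and $p=y_1+y_2$. By (b), $|T(w)|\ge3/4$, so $\|P_Sw\|\ge cr^{-2}$.
- If $|y|<7r$ and the lines are perpendicular, take scale $4r$ and $p=y_1$. Again $|T(w)|\ge3/4$ and $\|P_Sw\|\ge cr^{-2}$.
- If $|y|<7r$ and the lines are parallel, take scale $4r$. One of the two quadratic polynomials gives $|u^Tw|=|y|$. By (a) and (c), $\|P_Sw\|\ge c|y|r^{-3}$.

When $e$ is anomalous, maximum likelihood prefers $f$ to $e$ with probability at most $\exp(-\rho\|P_Sw\|^2/8)$. Its total error probability is therefore at most
$$\sum_{y\in\mathbb Z^2\setminus\{0\}}e^{-c|y|^2/\varepsilon}+2Ne^{-c\rho^{1/3}},$$
with $c$ absolute. This is at most $\beta$ when $\varepsilon$ is small and the constant $C_0$ in (2) is large. ∎
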